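# The Price of Positivity in Multitask Metric Learning: Rates and Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask what multitask metric learning (mtML) loses by requiring both the shared and the task-specific parts of a metric to be positive semidefinite. We first determine the excess risk of this model, up to absolute constants, from the spectrum of the metric around which the tasks cluster. Suppose that $T$ tasks with $n$ examples each have optimal metrics within Frobenius distance $\epsilon\le1$ of an unknown metric of rank at most $k$ and norm at most one. The minimax risk is of order $n^{-1/2}\min\{1,T^{-1/2}+\epsilon\}$. We prove that positivity replaces $\epsilon$ by $\epsilon\,(n\min\{k,T,n\})^{1/4}$, which can remove the entire benefit of multitask learning. Moreover, the lower bound covers every monotone spectral penalty, every tuning rule, and stagewise boosting. The matching upper bound rests on a dimension-free construction of an approximate common part of positive matrices. Finally, we show that the learned shared metric can be exactly zero for arbitrarily similar tasks.

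## 1 Introduction

Metric learning fits a distance $d_M^2(x,x')=(x-x')^\top M(x-x')$, where $M$ is *positive semidefinite* (PSD). For several related tasks, a standard model writes the metric of task $t$ as $M_t=H_0+H_t$, with a shared part $H_0\succeq0$ and a task-specific part $H_t\succeq0$ [11]. Wang, Zhang, Liu, Shen and Pineau [18] bound the stability of this model. They also give a boosting algorithm, mt-BML, that builds each part from positive rank-one matrices, and they extend it to low-rank metrics.

Only the sum $H_0+H_t$ has to be PSD for $M_t$ to define a distance. Making both parts PSD forces $0\preceq H_0\preceq M_t$ for all $t$, which is severe for low-rank metrics. For example, no nonzero PSD matrix lies below two rank-one matrices with different ranges, however close they are. A learner needs only an approximate decomposition, so this observation does not determine the statistical cost. To our knowledge, that cost has not been studied.

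Our first contribution answers the question of **how much positivity costs**. We define a quantity $\Pi$ from the eigenvalues of the central metric, and prove that the formulation of [18] exceeds the usual multitask rate by $\mathcal O(\Pi)$. The main step is a matrix lemma that trades approximation error against the size of the task-specific parts.

Our second contribution answers the question of **whether another penalty or solver avoids the cost**. For a class of learners that includes the usual penalties and solvers, we prove a lower bound of order $\Pi$. It already applies to rank-one metrics in the plane with the ordinary contrastive hinge loss. The cost disappears once $H_t$ is allowed to be indefinite.

The third contribution concerns fixed distributions and includes the objective of mt-BML. Under a nondegeneracy condition and weak regularization, the rank of the learned $H_0$ is eventually at most the dimension of the intersection of the ranges of the optimal metrics.

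## 2 Multitask Metric Learning with Positive Parts

Task $t\in\{1,\dots,T\}$ has a sample $\mathcal S_t$ of $n\ge2$ independent examples $z=(x,y)$ from a distribution $\mathcal D_t$, with $x\in\mathbb R^d$. The samples are independent of each other. We consider losses
$$\ell(M,z,z')=\phi_{z,z'}\big(d_M^2(x,x')\big),$$
where $\phi_{z,z'}:\mathbb R\to\mathbb R$ is convex and $\sigma$-Lipschitz, and $\phi_{z,z'}(0)$ is bounded. These are convex $\sigma$-admissible losses in the sense of [18]. The inputs have diameter at most $R$, and we normalize $\sigma R^2\le1$. Thus $\ell$ is 1-Lipschitz in $M$ for the operator norm $\|\cdot\|_{\mathsf{op}}$, and hence for the Frobenius norm $\|\cdot\|_{\mathsf F}$.

Let $\mathcal L_{\mathcal S_t}$ be the average loss over the $n(n-1)$ ordered pairs in $\mathcal S_t$, and let $\mathcal L_{\mathcal D_t}$ be its expectation. We study
$$\min_{\{H_t\}_{t=0}^T}\ \frac1T\sum_{t=1}^T\Big(\mathcal L_{\mathcal S_t}(H_0+H_t)+\lambda\|H_t\|_{\mathsf F}^2\Big)+\lambda_0\|H_0-A_0\|_{\mathsf F}^2,\tag{1}$$
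where the reference matrix is $A_0=0$ in [18] and $A_0=I$ in [11]. We compare the *positive* constraints of those papers with *signed* constraints:
$$H_0\succeq0,\qquad H_t\succeq0\quad(t\ge1),\tag{P}$$
$$H_0\succeq0,\qquad H_0+H_t\succeq0\quad(t\ge1).\tag{S}$$

We write $s_+=\max\{s,0\}$ and apply this function to symmetric matrices through their eigenvalues. The symbol $\asymp$ means equality up to absolute constant factors.

## 3 Theory

We start by defining the problems and learners to be compared. All proofs are in the supplementary materials that follow the references.

**Definition 1 (Similar tasks).** *Let $A\succeq0$ and $\epsilon>0$. The tasks are $(A,\epsilon)$-similar if each $\mathcal L_{\mathcal D_t}$ has a minimizer $M_t^*$ over the PSD cone with $\|M_t^*-A\|_{\mathsf F}\le\epsilon$. The excess risk of a learner that returns $M_1,\dots,M_T\succeq0$ is*
$$\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\big[\mathcal L_{\mathcal D_t}(M_t)-\mathcal L_{\mathcal D_t}(M_t^*)\big].$$

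Any output can be written as $0+M_t$, so a lower bound for (P) must assume something about how $H_t$ is chosen. We assume only that $H_t$ avoids directions in which it can do nothing but increase its own training loss.

**Definition 2 (Positive learner).** *A unit vector $v$ is harmful for $\mathcal S_t$ if, with $P=I-vv^\top$,*
$$\mathcal L_{\mathcal S_t}(M)=\Phi(PMP)+\chi(v^\top Mv)\quad\text{for all symmetric }M,$$
*for some function $\Phi$ and some strictly increasing $\chi$. A positive learner returns $M_t=H_0+H_t$ subject to (P), with $H_tv=0$ whenever $v$ is harmful for $\mathcal S_t$.*

The following lemma shows that the usual methods have this property.

**Lemma 1.** *Let $H_0\succeq0$ depend on the data in any way. The learner is positive if each $H_t$, $t\ge1$, is obtained in one of the following ways.*

*(a) It minimizes $\mathcal L_{\mathcal S_t}(H_0+H)+\Omega_t(H)$ over $H\succeq0$. Here $\Omega_t$ is a nondecreasing function of the eigenvalues with $\Omega_t(0)=0$. It may depend on the data and take the value $+\infty$.*

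*(b) It is a nonnegative combination of matrices $pp^\top$, where each $p$ is an eigenvector, with nonpositive eigenvalue, of a subgradient of $\mathcal L_{\mathcal S_t}$.*

*(c) It is an iterate of projected subgradient descent on (1) under (P), started at $H_t=0$.*

Case (a) includes the Frobenius, trace and rank penalties, and the corresponding constraints. Case (b) is the selection rule of mt-BML applied to a pairwise loss.

**Definition 3 (Price of positivity).** *Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $A$. For $\eta>0$, let*
$$W(\eta)=\max\Big\{\|b\|_2:\ 0\le b_i\le\min\{(\mu_i-\eta)_+,\ \epsilon^2/\eta\},\ \ \sum_ib_i\le T\epsilon^2/\eta\Big\}.$$
*This function is nonincreasing. The price of positivity is*
$$\Pi=\min\Big\{\epsilon,\ \inf\{\eta>0:W(\eta)\le\eta\sqrt n\}\Big\}.$$

The next lemma explains $W(\eta)$. It bounds how much must be moved out of the shared part to make all parts positive at accuracy $\eta$.

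**Lemma 2.** *Let $A,M_1,\dots,M_T\succeq0$ satisfy $\|M_t-A\|_{\mathsf F}\le\epsilon$. For every $\eta>0$, there are $G_0,\dots,G_T\succeq0$ such that, for all $t\ge1$,*
$$\|G_0+G_t-M_t\|_{\mathsf{op}}\le2\eta,\qquad\|G_0-A\|_{\mathsf F}\le4W(\eta),\qquad\|G_t\|_{\mathsf F}\le\epsilon+4W(\eta).$$

Combining Lemma 2 with algorithmic stability gives the upper bound.

**Theorem 1.** *Let the tasks be $(A,\epsilon)$-similar, and let $a\ge\|A-A_0\|_{\mathsf F}$ and $\eta>\Pi$. Set*
$$r=\epsilon+4\eta\sqrt n,\qquad\lambda=\frac2{r\sqrt n},\qquad\lambda_0=\frac2{(a+r)\sqrt{nT}}.$$
*Then the solution of (1) under (P) satisfies*
$$\mathcal E\le\frac{4a}{\sqrt{nT}}+\frac{8\epsilon}{\sqrt n}+34\eta.$$
*Under (S), the same statement holds with $\eta=0$.*

Next, we show that the last term is necessary. Let
$$\mathfrak R(A,\epsilon)=\sup_\ell\ \inf_{\text{learner}}\ \sup_{(A,\epsilon)\text{-similar tasks}}\mathcal E,$$
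and define $\mathfrak R_+(A,\epsilon)$ by restricting the infimum to positive learners.

**Theorem 2.** *Suppose that $1\le\operatorname{rank}A\le\lfloor T/5\rfloor\dim\ker A$. There are a hinge loss and one family of $(A,\epsilon)$-similar tasks on which every positive learner has $\mathcal E\ge c\,\Pi$, where $c>0$ is an absolute constant. In this family, each $M_t^*$ has the same eigenvalues as $A$. Moreover,*
$$\mathfrak R(A,\epsilon)\asymp\frac\epsilon{\sqrt n},\qquad\mathfrak R_+(A,\epsilon)\asymp\frac\epsilon{\sqrt n}+\Pi.$$

**Remark 1.** *The family does not depend on the learner, so even tuning with full knowledge of the distributions cannot avoid $\Pi$. In general, the loss uses a fixed set of pairs and pair-dependent margins. When $\operatorname{rank}A=1$, it can be taken, up to normalization, to be the ordinary contrastive loss on all pairs: $d_M^2$ for equal labels and $(\mu_1-d_M^2)_+$ otherwise.*

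**Remark 2.** *The stability bound used for Theorem 1 is the same under (P) and (S), and has the form found in [18]. It therefore cannot distinguish the two models. They differ in the penalty needed to represent a good solution.*

As a concrete case, let the center be unknown and of low rank. Define $\mathfrak R(k,\epsilon)$ and $\mathfrak R_+(k,\epsilon)$ as above, with the inner supremum also running over all $A\succeq0$ with $\operatorname{rank}A\le k$ and $\|A\|_{\mathsf F}\le1$.

**Corollary 1.** *Let $k,T\ge1$, $0<\epsilon\le1$, $d\ge\min\{2k,k+9\}$ and $\kappa=\min\{k,T,n\}$. Then*
$$\mathfrak R(k,\epsilon)\asymp\frac1{\sqrt n}\min\Big\{1,\ \frac1{\sqrt T}+\epsilon\Big\},\qquad\mathfrak R_+(k,\epsilon)\asymp\frac1{\sqrt n}\min\Big\{1,\ \frac1{\sqrt T}+\epsilon\,(n\kappa)^{1/4}\Big\}.$$
*Problem (1) with $A_0=0$ attains the first rate under (S) and the second under (P).*

**Remark 3.** *Single-task learning has rate $n^{-1/2}$. With many tasks, signed sharing improves on it as soon as $\epsilon\ll1$, whereas positive sharing needs $\epsilon\ll(n\kappa)^{-1/4}$. Once $n\ge\epsilon^{-4}$, positive sharing gains at most a constant factor in the worst case, however many tasks there are.*

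## 4 Multitask Boosting with Low-Rank Metrics

In this section, we fix the distributions and examine the learned shared part. Consider
$$\min_{H_0,\dots,H_T\succeq0}\ F_n(H_0+H_1,\dots,H_0+H_T)+T\lambda_0\,\Omega(H_0)+\lambda\sum_{t=1}^T\Omega(H_t),\tag{2}$$
where $\Omega$ is finite and nondecreasing in the PSD order, with $\Omega(0)=0$. Up to an additive constant, the objective of mt-BML is the case
$$\Omega=\operatorname{tr},\qquad F_n(M_1,\dots,M_T)=\log\sum_{t=1}^T\frac1n\sum_{c=1}^n\exp\big(-\langle X_c^t,M_t\rangle\big),$$
where $X_c^t$ is the matrix of the $c$-th triplet of task $t$.

**Theorem 3.** *Let $F_n$ and $F$ be differentiable convex functions of $T$ symmetric matrices, with $F_n\to F$ pointwise. Suppose that $F$ has a unique minimizer $M^*=(M_1^*,\dots,M_T^*)$ over PSD tuples. Suppose also that strict complementarity holds: $\ker\nabla_tF(M^*)=\operatorname{range}M_t^*$ for all $t$. Then there are $n_*$ and $\lambda_*>0$ such that, for all $n\ge n_*$, $0\le\lambda\le\lambda_*$ and $\lambda_0\ge0$, every solution of (2) satisfies*
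$$\operatorname{rank}H_0\le\dim\bigcap_{t=1}^T\operatorname{range}M_t^*.$$

**Remark 4.** *If the ranges have trivial intersection, then $H_0=0$, even when the shared part is not penalized. For mt-BML with bounded i.i.d. triplets in each task, $F_n\to F$ holds almost surely, by the strong law on a countable dense set and convexity. Theorem 3 concerns minimizers of the objective and makes no claim about intermediate boosting iterates.*

## 5 Related Work

The additive model originates with Evgeniou and Pontil [8], whose parameters are unconstrained vectors. Parameswaran and Weinberger [11] adapt it to metrics with the constraints (P). Later, Yang, Huang and Liu [20] couple the task metrics to a common one by a matrix divergence. The Frobenius case of their framework is the signed model, and it is known that the positive model adds the restriction $M_t\succeq H_0$ to it [3, 20]. Our results quantify the effect of that restriction.

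On the theoretical side, mtML has been analyzed through robustness [14] and through stability and the performance gap [18]. The gap is developed for other forms of sharing in [17]. These works give upper bounds on generalization error. For vector parameters and Lipschitz losses, the rate $(nT)^{-1/2}+\epsilon n^{-1/2}$ follows from [19], with related results in [5, 7]. Our statements about (S) and $\mathfrak R$ are pairwise versions of this known rate and serve as a baseline. The stability argument follows [4, 9, 18, 19]. Minimax rates for smooth, strongly convex losses appear in [6]. Recently, Tian, Li and Avella Medina [16] proved that broad families of multitask penalties, including decompositions, are suboptimal when some tasks are contaminated. Our lower bound involves no contamination, and the same penalty becomes optimal when the constraint is relaxed.

In matrix analysis, Kadison [10] showed that two symmetric matrices have a greatest lower bound only if they are comparable. Ando [2] treats positive lower bounds, and Stott [15] parametrizes the maximal ones. These results concern exact lower bounds of two matrices. Lemma 2 is quantitative and approximate, and applies to any number of matrices. Its proof uses the parallel sum of Anderson and Duffin [1]. Boosting with positive rank-one matrices is due to Shen et al. [13].

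## 6 Examples

In this section, we evaluate the bounds in several cases.

**Loss of the Multitask Gain** For $k=1$, $d=2$, $T\ge\sqrt n$ and $\epsilon=n^{-1/4}$, Corollary 1 gives $n^{-3/4}$ for signed sharing and $n^{-1/2}$ for positive sharing. For $k=T=n$ and $\epsilon=n^{-1/2}$, the rates are $n^{-1}$ and $n^{-1/2}$, so the full factor $\sqrt T$ is lost.

**Decaying Spectra** Let $\mu_i=i^{-\alpha}$ for $i\le k$ and $\mu_{k+1}=0$, with $\alpha>1/2$, $\epsilon\le1/2$, $k\ge\epsilon^{-1/\alpha}$ and $T\ge5k$. The sum constraint in Definition 3 is inactive. For $\eta\le\epsilon$, the value $W(\eta)^2$ is of order $\min\{1,\epsilon^2/\eta\}^{2-1/\alpha}$. Up to factors depending on $\alpha$, the price is therefore
$$\min\Big\{\epsilon,\ n^{-1/2},\ n^{-1/2}\big(\epsilon n^{1/4}\big)^{\frac{4\alpha-2}{4\alpha-1}}\Big\}.$$

**Influence of Rotation** Suppose that $A$, of rank $k$, and all $M_t^*$ are diagonal in one basis. Their entrywise minimum $G_0$ gives an exact positive decomposition with $\|A-G_0\|_{\mathsf F}\le\epsilon\sqrt{\min\{k,T\}}$. By Lemma 3 below, the additional risk is $\mathcal O(\epsilon\sqrt{\min\{k,T\}/n})$. The factor $n^{1/4}$ thus arises only when the metrics do not commute.

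**Influence of Conditioning** If $A\succeq\epsilon I$, then $G_0=A-\epsilon I$ gives an exact decomposition with additional risk $\mathcal O(\epsilon\sqrt{d/n})$. Some assumption on small eigenvalues is therefore needed in Theorem 2. Exact singularity is not needed, since $\mathfrak R_+(A,\epsilon)\ge\mathfrak R_+(A',\epsilon/2)$ whenever $\|A-A'\|_{\mathsf F}\le\epsilon/2$.

**Collapse for mt-BML** Let $u,q$ be an orthonormal basis of $\mathbb R^2$. Let the triplet matrix be $uu^\top$, $-uu^\top$ or $-qq^\top$, with probabilities $\frac12,\frac14,\frac14$. The expected exponential loss has the unique PSD minimizer $\frac{\log2}2uu^\top$, where its gradient is $\frac14qq^\top$. Theorem 3 gives $H_0=0$ for two such tasks whose vectors $u$ are not parallel, however small the angle between them.

## 7 Conclusions

We have determined the worst-case cost of building multitask metrics from positive parts. For low-rank metrics, it multiplies the effective distance between tasks by $(n\min\{k,T,n\})^{1/4}$. The Frobenius penalty is rate-optimal among positive learners, and replacing $H_t\succeq0$ by $H_0+H_t\succeq0$ removes the cost.

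Our rates are for Lipschitz losses, the upper bounds use tuning that depends on $\epsilon$, and the constants are not optimized. The exact cost for a fixed smooth loss remains open.

# Supplementary Materials

## A Proof of Lemma 1

Let $v$ be harmful for $\mathcal S_t$, and let $P=I-vv^\top$.

(a) The matrix $PH_tP$ has the same eigenvalues as $H_t^{1/2}PH_t^{1/2}\preceq H_t$. Replacing $H_t$ by $PH_tP$ therefore does not increase $\Omega_t$. It leaves the $\Phi$ term unchanged, and it strictly decreases the $\chi$ term if $v^\top H_tv>0$. Hence $v^\top H_tv=0$, and so $H_tv=0$.

(b) Let $Z$ be a subgradient of $\mathcal L_{\mathcal S_t}$ at any point. For $w\perp v$, the loss is constant along $vw^\top+wv^\top$, so $w^\top Zv=0$. It strictly decreases along $-vv^\top$, so $v^\top Zv>0$. Thus $v$ is an eigenvector of $Z$ with positive eigenvalue, and every selected $p$ is orthogonal to $v$.

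(c) Suppose that $H_tv=0$. For any step size $s>0$, the vector $v$ is an eigenvector of $H_t-s(Z+2\lambda H_t)$ with negative eigenvalue. The projection of this matrix onto the PSD cone annihilates $v$, and the claim follows by induction. ∎

## B Proof of Lemma 2

Put $E_t=M_t-A$ and $\delta=\epsilon^2/\eta$.

**A common upper bound.** The function $\psi(s)=2\delta-2\delta^2/(\delta+s)$ preserves the order of PSD matrices, because inversion reverses the order of positive definite matrices. It satisfies $\psi(s)\ge s$ on $[0,\delta]$ and $0\le\psi(s)\le2\min\{s,\delta\}$ on $[0,\infty)$. Let $Q=\psi(\sum_tE_t^2/\eta)$. Since $\operatorname{tr}(E_t^2/\eta)\le\delta$, we have
$$E_t^2/\eta\preceq\psi(E_t^2/\eta)\preceq Q,\qquad\|Q\|_{\mathsf{op}}\le2\delta,\qquad\operatorname{tr}Q\le2T\delta.$$
Let $K=\eta I+2Q$. As $\eta-s+s^2/\eta\ge0$ for all real $s$,
$$K-E_t\succeq E_t^2/\eta.\tag{3}$$

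**The parallel sum.** Let $D=A-A(A+K)^{-1}A$. Completing the square gives the formula of [1]:
$$x^\top Dx=\min_{y+z=x}\big(y^\top Ay+z^\top Kz\big).$$
In particular, $0\preceq D\preceq A$ and $D\preceq K$. For the minimizing $y$ and $z$, the inequalities $M_t\succeq0$ and (3) give
$$\begin{aligned}x^\top(D+E_t)x&=y^\top M_ty+z^\top(K-E_t)z+2z^\top E_tx\\&\ge\|E_tz\|^2/\eta+2(E_tz)^\top x\ \ge\ -\eta\|x\|^2.\end{aligned}$$
Hence $D+E_t\succeq-\eta I$.

**The decomposition.** Define
$$B=(D-\eta I)_+,\qquad G_0=A-B,\qquad G_t=(D+E_t-\eta I)_+.$$
Then $G_t\succeq0$, and $G_0\succeq0$ because $B\preceq D\preceq A$. We have
$$G_0+G_t-M_t=(D-B)+\big(G_t-(D+E_t)\big).$$
Both terms have operator norm at most $\eta$, since $|(s-\eta)_+-s|\le\eta$ for $s\ge-\eta$.

Since $D\preceq A$, the $i$-th largest eigenvalue of $B$ is at most $(\mu_i-\eta)_+$. Since $D\preceq K$, it is also at most twice the $i$-th largest eigenvalue of $Q$. The eigenvalues of $B/4$ are therefore feasible in Definition 3, and $\|B\|_{\mathsf F}\le4W(\eta)$.

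Finally, $X\mapsto X_+$ is the Frobenius projection onto the PSD cone, so it is nonexpansive. Thus $\|G_t-B\|_{\mathsf F}\le\|E_t\|_{\mathsf F}\le\epsilon$. ∎

## C Proof of Theorem 1

**Lemma 3.** *Under either (P) or (S), let $G_0,\dots,G_T$ be feasible and independent of the samples. Suppose that $\|G_0-A_0\|_{\mathsf F}\le r_0$, and that $\|G_t\|_{\mathsf F}\le r$ and $\|G_0+G_t-M_t^*\|_{\mathsf{op}}\le\zeta$ for $t\ge1$, where $r_0,r>0$. With $\lambda_0=2/(r_0\sqrt{nT})$ and $\lambda=2/(r\sqrt n)$, the solution of (1) satisfies*
$$\mathcal E\le\zeta+\frac{4r_0}{\sqrt{nT}}+\frac{4r}{\sqrt n}.$$

*Proof.* Let $N(\Delta)=\lambda_0\|\Delta_0\|_{\mathsf F}^2+\frac\lambda T\sum_{t\ge1}\|\Delta_t\|_{\mathsf F}^2$. The objective is $N$ plus a convex function. It therefore increases by at least $N(\Delta)$ under a feasible displacement $\Delta$ from its minimizer.

Replace two examples of task $t$, and let $\Delta$ be the resulting change in the solution. At most a fraction $4/n$ of that task's pairs change. The two objectives thus differ by an $8/(nT)$-Lipschitz function of $H_0+H_t$. Adding their growth inequalities gives
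$$2N(\Delta)\le\frac8{nT}\|\Delta_0+\Delta_t\|_{\mathsf F}.$$
By Cauchy–Schwarz, $\|\Delta_0+\Delta_t\|_{\mathsf F}^2\le(1/\lambda_0+T/\lambda)N(\Delta)$. Hence
$$\|\Delta_0+\Delta_t\|_{\mathsf F}\le\beta:=\frac4{\lambda_0nT}+\frac4{\lambda n}.$$

Replacing the two examples of a pair by independent copies makes the solution independent of that pair, and changes its loss on the pair by at most $\beta$. Thus $\mathbb E\mathcal L_{\mathcal D_t}(M_t)\le\mathbb E\mathcal L_{\mathcal S_t}(M_t)+\beta$. Comparing the objective at the solution and at $(G_t)$ now gives $\mathcal E\le\zeta+\lambda_0r_0^2+\lambda r^2+\beta$, which is the claim. ∎

Under (P), we apply Lemma 3 with $r_0=a+r$ and $\zeta=2\eta$. If $\eta>\epsilon$, take $G_0=A$ and $G_t=0$. Otherwise, $\eta>\Pi$ implies $W(\eta)\le\eta\sqrt n$, and we take the matrices that Lemma 2 gives for $M_1^*,\dots,M_T^*$. In both cases,
$$\mathcal E\le2\eta+\frac{4a}{\sqrt{nT}}+\frac{8r}{\sqrt n}=\frac{4a}{\sqrt{nT}}+\frac{8\epsilon}{\sqrt n}+34\eta.$$
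Under (S), take $G_0=A$, $G_t=M_t^*-A$ and $\zeta=0$. ∎

## D Proof of Theorem 2

We use two kinds of tasks. *Rotated* tasks have a large excess risk unless $H_0$ lies well below $A$. *Noisy* tasks have optimum $A$, but their samples often prevent $H_t$ from restoring what $H_0$ lacks.

All inputs below lie in the unit ball, and $\sigma=1$. Dividing the loss by four gives the normalization of Section 2 and changes only the constants.

### D.1 Star tasks

Take distinct unit vectors $v_i$, a probability vector $\pi$, margins $\tau_i\ge0$ and biases $|\gamma_i|\le1/3$. A *star task* draws $(0,+1)$ with probability $1/2$, and draws $(v_i,y)$ with probability $\pi_i(1-y\gamma_i)/4$ for $y=\pm1$.

Put $s_i=v_i^\top Mv_i$. A pair consisting of the origin and $(v_i,y)$ has loss $s_i$ if $y=+1$ and $(\tau_i-s_i)_+$ if $y=-1$. All other pairs have loss zero. Then
$$\mathcal L_{\mathcal D}(M)=\frac14\sum_i\pi_i\big[(1-\gamma_i)s_i+(1+\gamma_i)(\tau_i-s_i)_+\big].\tag{4}$$
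Suppose that all $\gamma_i>0$ and that $\tau_i=v_i^\top M^*v_i$ for a *target* $M^*\succeq0$. The $i$-th term has slope $-\pi_i\gamma_i/2$ below $\tau_i$, and slope $\pi_i(1-\gamma_i)/4\ge\pi_i\gamma_i/2$ above it. Hence $M^*$ is a minimizer, and
$$\mathcal L_{\mathcal D}(M)-\mathcal L_{\mathcal D}(M^*)\ge\frac12\sum_i\pi_i\gamma_i\,\big|v_i^\top(M-M^*)v_i\big|.\tag{5}$$

### D.2 Choice of directions

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $A$ for $\mu_1,\dots,\mu_d$. Since $A\ne0$, we have $\Pi>0$. Put $\eta=\Pi/2$ and $\delta=\epsilon^2/\eta$. Then $\delta\ge\eta$ and $W(\eta)>\eta\sqrt n$. For the indices with $\mu_i>\eta$, let $c_i=\min\{\mu_i,\delta\}$. This is a nonincreasing sequence in $[\eta,\delta]$.

Let $m'$ be the first index with $\sum_{i\le m'}c_i\ge T\delta$, or the last index of the sequence if there is none. Any $b$ feasible in Definition 3 has $b_i\le c_i$ and $\sum_{i>m'}b_i\le\sum_{i\le m'}(c_i-b_i)$. Since the $c_i$ are nonincreasing,
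$$\sum_ib_i^2\le\sum_ic_ib_i\le\sum_{i\le m'}c_i^2.$$
So there is a least $m\le m'$ with $C^2:=\sum_{i\le m}c_i^2\ge n\eta^2$. If $m\ge2$, then $C^2\le2\sum_{i<m}c_i^2<2n\eta^2$. The probability vector $p_i=c_i^2/C^2$, $i\le m$, therefore satisfies
$$p_i\ge\frac1{2n},\qquad c_i\sqrt{p_i/n}\ge p_i\eta,\qquad\sum_{i\le m}c_i\le(T+1)\delta.\tag{6}$$
These inequalities also hold when $m=1$.

Let $g=\lfloor T/5\rfloor$, so that $T\le9g$. Split $\{1,\dots,m\}$ into its residue classes $I_1,\dots,I_g$ modulo $g$. Within a class, each $c_i$ after the first is at most the mean of $c_{i-g},\dots,c_{i-1}$. Hence
$$\sum_{i\in I_j}c_i\le\delta+\frac{(T+1)\delta}g\le11\delta.\tag{7}$$
Also, $|I_j|\le\lceil m/g\rceil\le\dim\ker A$. We can thus choose vectors $e_i'\in\ker A$ that are orthonormal within each class.

For the output of a positive learner, write
$$\xi_i=\frac{\mu_i-e_i^\top H_0e_i}{c_i}.$$

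### D.3 Rotated tasks

Define $\theta_i\in(0,\pi/2)$ by $\sin\theta_i=\sqrt{\eta c_i}/(5\mu_i)\le1/5$. Let
$$u_i^\pm=\cos\theta_i\,e_i\mp\sin\theta_i\,e_i',\qquad w_i^\pm=e_i\pm\sqrt{c_i/\eta}\;e_i',$$
$$A_j^\pm=A+\sum_{i\in I_j}\mu_i\big(u_i^\pm u_i^{\pm\top}-e_ie_i^\top\big).$$
Each $A_j^\pm$ has the eigenvalues of $A$. By (7),
$$\|A_j^\pm-A\|_{\mathsf F}^2=2\sum_{i\in I_j}\mu_i^2\sin^2\theta_i\le\tfrac{22}{25}\epsilon^2.$$
For $i\in I_j$, we have $\|w_i^\pm\|^2\le2c_i/\eta$ and
$$w_i^{\pm\top}A_j^\pm w_i^\pm=\mu_i\Big(\cos\theta_i-\frac{c_i}{5\mu_i}\Big)^2\le\mu_i-\frac{c_i}5,\tag{8}$$
because the expression in parentheses lies in $[0,\,1-c_i/(5\mu_i)]$.

Let $p(I_j)=\sum_{i\in I_j}p_i$. A *couple* for a nonempty class $I_j$ consists of two star tasks, one for each sign. They have target $A_j^\pm$, vectors $v_i^\pm=w_i^\pm/\|w_i^\pm\|$ for $i\in I_j$, weights $p_i/p(I_j)$, and biases $1/3$. We include $\lceil g\,p(I_j)\rceil$ couples for class $I_j$. This uses at most $2g$ couples, or $4g$ tasks.

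Let $M^+$ and $M^-$ be the metrics returned for a couple, and put $a_i^\pm=|v_i^{\pm\top}(M^\pm-A_j^\pm)v_i^\pm|$. Using first $H_0\succeq0$, then $H_0\preceq M^\pm$, and then (8), we obtain
$$e_i^\top H_0e_i\le\frac12\sum_\pm w_i^{\pm\top}H_0w_i^\pm\le\frac12\sum_\pm w_i^{\pm\top}M^\pm w_i^\pm\le\mu_i-\frac{c_i}5+\frac{c_i}\eta(a_i^++a_i^-).$$
Thus $a_i^++a_i^-\ge\eta\,(1/5-\xi_i)_+$. By (5), for every realization of the data, the excess risks of the rotated tasks sum to at least
$$\frac{g\eta}6\sum_{i\le m}p_i\,(1/5-\xi_i)_+.\tag{9}$$

### D.4 Noisy tasks

At least $g$ tasks remain. Each is a star task with target $A$, vectors $e_1,\dots,e_m$, weights $p_i$, and biases $\gamma_i=1/(5\sqrt{np_i})$. By (6), $\gamma_i<1/3$. The vectors $e_i,v_i^+,v_i^-$ are all distinct, so the margins define a single loss for all tasks. The whole family is $(A,\epsilon)$-similar.

In the sample of a noisy task, let $N_0$ count the origin and $N_i^\pm$ count $(e_i,\pm1)$. With $s_i=e_i^\top Me_i$, the training loss is
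$$\frac{2N_0}{n(n-1)}\sum_i\big[N_i^+s_i+N_i^-(\mu_i-s_i)_+\big].$$
So $e_i$ is harmful on the event $\mathcal B_i=\{N_0\ge1,\ N_i^+>N_i^-\}$.

We now bound $\mathbb P(\mathcal B_i)$ from below. Let $\mathbb P_0$ be the law of the sample with $\gamma_i$ replaced by zero. Under $\mathbb P_0$, the first example is the origin with probability $1/2$. Independently, some other example lies at $e_i$ with probability $1-(1-p_i/2)^{n-1}\ge1-e^{-1/8}>1/9$. Given the locations, the labels at $e_i$ then have a strict positive majority with probability at least $1/4$. Thus $\mathbb P_0(\mathcal B_i)\ge1/72$. Moreover,
$$\mathbb E\Big(\frac{d\mathbb P_0}{d\mathbb P}\Big)^2=\Big(1+\frac{p_i\gamma_i^2}{2(1-\gamma_i^2)}\Big)^n\le e^{1/25}.$$
Cauchy–Schwarz gives $\mathbb P(\mathcal B_i)\ge72^{-2}e^{-1/25}\ge1/6000$.

Fix $g$ noisy tasks, and let $f_i$ be the fraction of them in which $\mathcal B_i$ occurs. In each such task, $H_te_i=0$, so $|e_i^\top(M_t-A)e_i|=c_i|\xi_i|$. By (6), $p_i\gamma_ic_i\ge p_i\eta/5$. By (5), the excess risks of these $g$ tasks therefore sum to at least
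$$\frac{g\eta}{10}\sum_{i\le m}p_if_i|\xi_i|.\tag{10}$$

Since $0\le f_i\le1$ and $(1/5-\xi)_++|\xi|\ge1/5$, the sum of (9) and (10) is at least $\frac{g\eta}{50}\sum_ip_if_i$. This holds for every realization, however $H_0$ depends on the data. Dividing by $T\le9g$ and taking expectations gives
$$\mathcal E\ge\frac\eta{450\cdot6000}.$$
As $\eta=\Pi/2$, this proves the first claim.

### D.5 The ordinary contrastive loss

Let $\operatorname{rank}A=1$, so that $m=1$, and use the loss of Remark 1. In a noisy task, the newly counted pairs have $x=x'$ and add only a constant.

Replace each rotated task as follows. Let $u=u_1^\pm$, and let $q\perp u$ be a unit vector in the plane of $e_1$ and $e_1'$. Draw each of $(\pm u,+1)$ with probability $1/6$, and each of $(\pm q,-1)$ with probability $1/3$. Write $M_{uq}=u^\top Mq$ and so on, and put $s=\mu_1-M_{uu}-M_{qq}$. Then
$$\mathcal L_{\mathcal D}(M)=\frac29\Big[M_{uu}+4M_{qq}+\sum_\pm(s\pm2M_{uq})_+\Big]=\frac29\Big[\mu_1+3M_{qq}+\max\{|s|,2|M_{uq}|\}\Big].$$
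So $M^*=\mu_1uu^\top$ is optimal. For $M\succeq0$ and any unit vector $v$ in the plane,
$$|v^\top(M-M^*)v|\le|s|+M_{qq}+|M_{uq}|\le7\big(\mathcal L_{\mathcal D}(M)-\mathcal L_{\mathcal D}(M^*)\big).$$
Hence (9) holds with $7$ in place of $6$, and the rest of the argument is unchanged.

### D.6 The baseline lower bound

We use the standard two-point method. Consider a star task with one vector $v$, margin $\tau$, and bias $+\gamma$ or $-\gamma$. By (4), the optimal value of $s=v^\top Mv\ge0$ is $\tau$ in the first case and $0$ in the second. The excess risks are at least $\gamma|s-\tau|/2$ and $\gamma s/2$, so they sum to at least $\gamma\tau/2$.

The Kullback–Leibler divergence per example is $\frac\gamma2\log\frac{1+\gamma}{1-\gamma}\le\frac32\gamma^2$. For $N$ examples and $\gamma=1/(3\sqrt N)$, Pinsker's inequality bounds the total variation distance by $1/2$. With a uniformly random sign, every learner therefore has expected excess risk at least
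$$\frac{\gamma\tau}8=\frac\tau{24\sqrt N}.\tag{11}$$

Take $v\in\ker A$, $\tau=\epsilon$, and independent signs for the tasks. Each task has minimizer $A$ or $A+\epsilon vv^\top$, and the other samples carry no information about its sign. With $N=n$, (11) shows that $\mathfrak R(A,\epsilon)$, and hence $\mathfrak R_+(A,\epsilon)$, is at least a constant times $\epsilon/\sqrt n$.

The matching upper bounds follow from Theorem 1 with $A_0=A$ and $a=0$. Under (P), take $\eta=2\Pi$; the resulting learner is positive by Lemma 1(a). ∎

## E Proof of Corollary 1

Let $\rho=\min\{n^{-1/2},\ \epsilon(\kappa/n)^{1/4}\}$. Then $\epsilon/\sqrt n\le\rho\le\epsilon$. The claimed rates are equivalent to $(nT)^{-1/2}+\epsilon/\sqrt n$ and $(nT)^{-1/2}+\rho$.

**Upper bounds.** For every center in the class,
$$W(\eta)\le\min\Big\{1,\ \sqrt{\min\{k,T\}}\;\epsilon^2/\eta\Big\},$$
so $\Pi\le\rho$. Apply Theorem 1 with $A_0=0$ and $a=1$, taking $\eta=2\rho$ under (P). This tuning does not depend on $A$.

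**Lower bounds.** Apply (11) with $\tau=1$, one sign common to all tasks, and $N=nT$. The center is $0$ or $vv^\top$, and we obtain the term $(nT)^{-1/2}$. The independent-sign construction of Section D.6, with $A=0$, gives the term $\epsilon/\sqrt n$.

It remains to obtain $\rho$ for positive learners. If $T\le4$, then $\rho\le2(nT)^{-1/2}$ and we are done. Otherwise, let $A$ have $\kappa$ eigenvalues equal to $\kappa^{-1/2}$ and the rest zero. Theorem 2 applies, because $d-\kappa\ge\min\{\kappa,9\}$ and $\kappa\le T\le9\lfloor T/5\rfloor$. At $\eta=\rho/3$, the vector with $\kappa$ entries equal to $\min\{\kappa^{-1/2}-\eta,\ \epsilon^2/\eta\}$ is feasible in Definition 3. Therefore
$$W(\eta)\ge\min\big\{2/3,\ \sqrt\kappa\,\epsilon^2/\eta\big\}>\eta\sqrt n,$$
and $\Pi\ge\rho/3$. ∎

## F Proof of Theorem 3

We use two facts from [12, Theorems 10.8 and 25.7]. Finite convex functions that converge pointwise to a finite limit converge uniformly on compact sets. If they and the limit are differentiable, their gradients also converge uniformly on compact sets.

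Let $V=\bigcap_t\operatorname{range}M_t^*$. We may assume that $V\ne\mathbb R^d$. First-order optimality gives $\nabla_tF(M^*)\succeq0$. By strict complementarity, $\sum_t\nabla_tF(M^*)$ has kernel $V$, so it is positive definite on $V^\perp$. Choose a closed ball $\mathcal U$ around $M^*$ on which $\sum_t\nabla_tF$ stays positive definite on $V^\perp$. By uniqueness and compactness, there is $\omega>0$ such that $F\ge F(M^*)+3\omega$ at all PSD tuples on the boundary of $\mathcal U$.

For all large $n$, throughout $\mathcal U$, we have $|F_n-F|\le\omega$ and $\sum_t\nabla_tF_n$ is positive definite on $V^\perp$. By convexity, $F_n\ge F_n(M^*)+\omega$ at every PSD tuple outside $\mathcal U$.

Choose $\lambda_*>0$ with $\lambda_*\sum_t\Omega(M_t^*)<\omega$. Compare a solution of (2) with the feasible point $H_0=0$, $H_t=M_t^*$. The solution's tuple of metrics $M$ satisfies $F_n(M)<F_n(M^*)+\omega$, so $M\in\mathcal U$, for every $\lambda_0\ge0$.

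Suppose that $\operatorname{rank}H_0>\dim V$. Then there is a nonzero $v\in\operatorname{range}H_0\cap V^\perp$. For small $s>0$, the matrix $H_0-svv^\top$ is PSD and has no larger penalty. Substituting it for $H_0$ strictly decreases $F_n$, because the derivative at $s=0$ is $-v^\top\sum_t\nabla_tF_n(M)\,v<0$. This contradicts optimality. ∎
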